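# The Least Social Cost of Proof-of-Useful-Work under Reward Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pass's competitive model of a proof-of-useful-work (PoUW) blockchain, a block reward worth $B$ dollars makes a majority attack cost $B/2$, and part of the reward can return to society as cheaper inference. We determine how much can return when the protocol also chooses *when*, within a block period, work is rewarded. We keep identical GPUs, free entry, proportional rewards and a price-taking attacker, and we split the cost of compute into a capacity cost $k$ and a running cost $u$.

For every continuous, time-invariant demand curve $\mathcal D$ with finite consumer surplus, we find the least social cost of a given attack cost in two settings. If deadlines on proofs cannot be enforced, Pass's constant-rate equilibrium is optimal among all schedules. If arbitrarily sharp deadlines can be enforced and $B\le k\mathcal D(u)$, then one short burst of *useless* work per block approaches the social cost of a PoUW with no overhead, and no PoUW does better under any schedule. More generally, with sharp deadlines, a PoUW with inference overhead $\alpha$ improves on useless work exactly when it is more efficient than separate mining and inference and $B>\alpha k\mathcal D(u)$. Under further restrictions, we also treat clocks of finite resolution and fluctuating demand.

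## 1 Introduction

A proof-of-work blockchain buys security with its block reward. In Bitcoin, free entry turns the whole reward into spent resources. Proof of useful work aims to recover some of this expense by letting one computation both secure the chain and serve a customer, as in the matrix-multiplication scheme of Komargodski and Weinstein [10].

Pass [12] worked out how much is recovered in equilibrium. In his model a compute operation costs $e$. It yields one unit of security, or one unit of inference, or, in *duplex* mode, $1/\gamma$ units of security together with $1/\alpha$ units of inference. Duplex is efficient when $\Delta:=1/\alpha+1/\gamma-1$ is positive. A reward $B$ always buys an attack cost of $B/2$, but its social cost depends on the regime:

- In *Bitconia* ($\Delta<0$), all of $B$ is lost.
- In *Fortessia* ($\Delta>0$ and $B<(\alpha-1)e\mathcal D(e)$), all of $B$ is again lost, now to duplex overhead.
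- In *Duplexia* ($\Delta>0$ and $B>(\alpha-1)e\mathcal D(e)$), the inference price falls and part of $B$ is recovered.

**Can the same security be bought for less?** These conclusions concern a protocol that rewards work at a constant rate. Suppose instead that the whole reward goes to the hashes computed in two particular seconds of each ten-minute period. Almost every GPU will hash for those two seconds and serve customers the rest of the time. The reward becomes a payment for *holding* a GPU, and competition passes it on to customers. The hashes are useless, yet the economy resembles Duplexia.

This design needs a deadline. An attacker who may answer late can rent the same GPUs at the ordinary price once the two seconds have passed.

**Our results in brief.** We optimize over all reward schedules, with and without deadlines, and prove matching upper and lower bounds. Without deadlines, Pass's equilibrium cannot be improved. With sharp deadlines, every Fortessia equilibrium can be improved, and below an explicit reward threshold the usefulness of the work contributes nothing.

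### 1.1 Modeling Time in a PoUW Economy

We write $e=k+u$. The *capacity cost* $k$ is paid for holding a GPU during the period. The *running cost* $u$ is paid in proportion to the time for which it runs. Pass's equilibria remain equilibria under every such split. The case $k=0$ describes compute that can be rented by the instant, in any amount, at a fixed price.

A *schedule* specifies the rate at which rewards are paid at each instant. The protocol's clock divides the period into $n$ *ticks*, and verifiers can tell only the tick in which work was done. Thus $n=1$ means no deadlines and $n=\infty$ means exact ones. Let $\mathrm{OPT}_n(B)$ be the infimum of the social cost over all equilibria, of all schedules, whose attack cost is at least $B/2$. All our comparisons hold this security target fixed.

### 1.2 The Main Theorems

**Theorem A (exact deadlines; informal, see Theorem 1).** *The value $\mathrm{OPT}_\infty(B)$ has three regimes.*

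1. ***Capacity subsidy.*** *If $B\le k\mathcal D(u)$, it is the social cost of Duplexia with no overhead, whatever $\alpha$ and $\gamma$ are. A single burst of useless work approaches it.*
2. ***Plateau.*** *Beyond $k\mathcal D(u)$, each further dollar of reward is lost. This lasts forever if $\Delta\le0$, and until $B=\alpha k\mathcal D(u)$ if $\Delta>0$.*
3. ***Intermittent Duplexia.*** *If $\Delta>0$ and $B>\alpha k\mathcal D(u)$, useful work strictly helps. One burst and at most two duplex windows approach the optimum.*

**Theorem B (no deadlines; informal, see Theorem 2).** *The constant schedule attains $\mathrm{OPT}_1(B)$.*

The two thresholds can be compared through Pass's token–inference ratio $\theta$, which is the reward divided by inference spending. For $\Delta>0$:

| | Useful work lowers the optimum iff | Value of $\theta$ at the threshold |
|---|---|---|
| No deadlines | $B>(\alpha-1)e\,\mathcal D(e)$ | $\alpha-1$ |
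| Exact deadlines | $B>\alpha k\,\mathcal D(u)$ | $\alpha k/u$ |

The first threshold vanishes as the overhead does. For $k>0$ the second does not. If capacity is four fifths of the cost of compute, even a perfect PoUW adds nothing until rewards exceed four times inference spending.

### 1.3 Imperfect Clocks and Fluctuating Demand

Suppose that $k>0$ and $\alpha>1$. For $B\le k\mathcal D(u)$ and smooth demand with nonzero slope, Theorem 3 gives
$$\mathrm{OPT}_n(B)=\Theta\bigl(B^2+\min\{B,1/n\}\bigr).$$
For small rewards, then, the order of the social cost is set by the clock. A fixed overhead $\alpha>1$ affects only the constants.

When demand fluctuates, a burst subsidizes only the hours in which capacity is scarce, so duplex might seem to regain an advantage. Theorem 4 shows that for isoelastic demand with elasticity above one, bursts remain optimal under exact deadlines until the reward covers an explicit share of the fleet's capacity cost. That share does not depend on the load curve. For elasticity $2$ it is $\sqrt{1-1/\alpha}$, about $48\%$ at $\alpha=1.3$.

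### 1.4 Conclusions and Discussion

**What usefulness buys.** In this model, for rewards up to $\alpha k\mathcal D(u)$, sharp deadlines are a complete substitute for useful work. They are also a real assumption: puzzles must be unpredictable, and late answers must be rejected. A client who joins later cannot check the second condition unaided. The advantage of PoUW in this range is that its savings do not depend on that assumption.

**Scope.** Like [12], we study the market and abstract from the consensus protocol. The attacker takes prices as given and collects no rewards. Switching between activities is free, and inference is sold at spot prices and cannot be moved in time. There is one kind of hardware, so the puzzle must not admit a much cheaper special-purpose device. Designs in which miners stake or spend tokens, such as [14], lie outside the model.

### 1.5 Related Work

**Economics of PoUW.** The closest work is Pass [12], from whom we take the technology, the welfare measure and the attack cost. The last of these follows the approach of Budish [4]. Pass observes that diluting duplex with plain inference cannot lower the threshold $\alpha-1$, because miners would choose undiluted duplex. A schedule avoids this obstacle by paying nothing outside its windows. Hull and Sattath [9] study electricity use and welfare at a fixed dollar reward, with constant rewards and amortized costs. Their zero-overhead equilibrium has the price that appears in our first regime. Bar-On, Komargodski and Weinstein [2] show that miners may prefer to concentrate useful tasks in one block, taking the payment for those tasks as given.

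**Intermittent work.** The idea of working in bursts is not ours. Time-limited puzzles are a standard defense against Sybil identities [1, 8]. Sprints, by Mirkin, Zhou, Eyal and Zhang [11], makes mining intermittent in order to move miners' spending from power to hardware. The Gonka network [6] assigns weight through short GPU contests and leaves the intervening time for inference. To our knowledge, the optimal trade-off, its thresholds and the lower bounds over all schedules are new.

**Tools.** Our equilibrium is that of classical peak-load pricing [3, 13]. Fixed and variable mining costs appear, for example, in [7]. Lemma 2 is a form of the first welfare theorem, and its corollary is a uniqueness statement of Eisenberg–Gale type [5].

## 2 Model and Equilibrium Definition

### 2.1 Technology and Demand

Fix $\alpha\ge1$, $\gamma>1$, $k\ge0$ and $u>0$, and let $e=k+u$. Put
$$\sigma:=\min\{1,\ \alpha(1-1/\gamma)\},$$
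so that $\sigma<1$ exactly when $\Delta>0$. As in [12], useless work is represented by $\Delta<0$, in which case duplex is never used.

Demand $\mathcal D:(0,\infty)\to[0,\infty)$ is continuous and weakly decreasing, with $\mathcal D(e)>0$ and finite consumer surplus $CS(x):=\int_x^\infty\mathcal D$. In particular, $x\mathcal D(x)\to0$ as $x\to\infty$. The gain to consumers from price $x$ is
$$g(x):=CS(x)-CS(e).$$
Since $g$ is convex with derivative $-\mathcal D$,
$$x\mathcal D(x)+g(x)\le y\mathcal D(x)+g(y)\qquad\text{for all }x,y>0. \tag{1}$$

### 2.2 Equilibrium Definition

The block period is $[0,1]$. Integrals without limits are over this period, and pointwise statements hold almost everywhere.

A *schedule* is an integrable function $\beta\ge0$, the rate of reward in dollars. A fleet of $T$ GPUs is held for the period. At time $t$, masses $M(t)$, $D(t)$ and $L(t)$ perform solo mining, duplex and solo inference. Security, inference and total activity are
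$$S=M+D/\gamma,\qquad Q=L+D/\alpha,\qquad N=M+D+L.$$
The prices are $h(t)$ for security, $p(t)$ for inference and $r(t)$ for the use of a GPU, running cost included.

**Definition 1 (Equilibrium).** An equilibrium $\Pi$ of $\beta$ consists of $T>0$ and measurable functions $M,D,L,h\ge0$ and $p,r>0$ such that:

1. *Markets clear:* $Q=\mathcal D(p)$, $\ hS=\beta$ and $N\le T$.
2. *No activity makes a profit:* $h\le r$, $\ p\le r$ and $h/\gamma+p/\alpha\le r$, with equality when $M>0$, $L>0$ and $D>0$, respectively.
3. *GPU owners break even:* $r\ge u$, with equality when $N<T$, and $\int r=e$.

### 2.3 Social Cost and Attack Cost

Consumers value the quantity $\mathcal D(p)$ at $p\mathcal D(p)+CS(p)$. Relative to the inference market without a blockchain, the *social cost* of $\Pi$ is therefore
$$SC(\Pi):=kT+u\int N-\int\bigl(pQ+g(p)\bigr). \tag{2}$$
In the notation of [12] this is $V_{\rm chain}-\Delta SV$. It includes the value of any inference displaced by mining.

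The cheapest way to produce a unit of security at a given instant costs
$$m:=\min\{r,\ \gamma(r-p/\alpha)\}.$$
The attacker reproduces half of the security of each tick, working at the cheapest moments of that tick.

**Definition 2 (Attack cost).** Split $[0,1]$ into equal intervals $I_1,\dots,I_n$, and set
$$\mathrm{Cost}_n(\Pi):=\frac12\sum_{j=1}^n\Bigl(\operatorname*{ess\,inf}_{I_j}m\Bigr)\int_{I_j}S,\qquad \mathrm{Cost}_\infty(\Pi):=\frac12\int mS.$$
For $B>0$, let $\mathrm{OPT}_n(B):=\inf\{SC(\Pi):\mathrm{Cost}_n(\Pi)\ge B/2\}$, where $\Pi$ ranges over the equilibria of all schedules.

For a constant equilibrium, each of these costs equals the attack cost of [12].

### 2.4 Basic Properties

**Lemma 1 (Accounting).** *In every equilibrium:*

*(a) $kT+u\int N=\int\beta+\int pQ$, and hence $SC=\int\beta-\int g(p)$.*

*(b) $p\ge\sigma u$ and $T\ge\mathcal D(e)$. Wherever $p<u$, we have $N\ge\alpha\mathcal D(p)$.*

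*(c) $m\ge h$, with equality where $S>0$. Hence $\mathrm{Cost}_n\le\mathrm{Cost}_\infty=\frac12\int\beta$.*

*Proof.* (a) Condition 2 gives $rN=hS+pQ$, and condition 3 gives $(r-u)N=(r-u)T$. Integrate both.

(b) If $L>0$, then $p=r\ge u$. If $D>0$, then $p=\alpha(r-h/\gamma)\ge\alpha(1-1/\gamma)u$. If neither holds, then $\mathcal D(p)=0$ and so $p>e$. This proves $p\ge\sigma u$. Next, $p\le r\le e$ on a set of positive measure, and there $T\ge Q\ge\mathcal D(e)$. Finally, $p<u$ forces $L=0$, so that $D=\alpha\mathcal D(p)$.

(c) This follows directly from condition 2. ∎

Call measurable prices $(h',p',r')$ *admissible* if $h'\ge0$, $p'\ge\sigma u$, $r'\ge u$, $\int r'=e$, and the three inequalities of condition 2 hold. The prices of any equilibrium are admissible.

**Lemma 2 (Lower bounds from prices).** *For every equilibrium $\Pi$ and all admissible prices,*
$$SC(\Pi)\ge\int h'S-\int g(p').$$

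*Proof.* We have $kT=\int(r'-u)T\ge\int(r'-u)N$. Hence
$$kT+u\int N\ge\int r'N\ge\int(h'S+p'Q).$$
By (1), $pQ+g(p)\le p'Q+g(p')$. Substitute both bounds in (2). ∎

**Corollary 1 (A schedule determines its costs).** *All equilibria of a schedule have the same social cost. If one of them is constant on each of the $n$ ticks, then all have $\mathrm{Cost}_n=\frac12\int\beta$.*

*Proof.* For two equilibria $\Pi$ and $\Pi'$, Lemmas 1(a) and 2 give
$$SC(\Pi)-SC(\Pi')\ge\int_{\beta>0}\beta\,(S/S'-1).$$
Adding the symmetric inequality gives $0\ge\int_{\beta>0}\beta\,(S-S')^2/(SS')$. So $S=S'$ where $\beta>0$, and the two social costs agree. On that set $m=\beta/S$ in both equilibria, which with Lemma 1(c) gives the second claim. ∎

In such an equilibrium the protocol can weight each unit of work by its reward $h$. A unit of weight then costs one dollar in every rewarded tick, so an attacker gains nothing by concentrating on some of the ticks.

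### 2.5 The Constant Schedule

We restate Pass's characterization [12, §3.2] in terms of the reward. For each $B>0$, the schedule $\beta\equiv B$ has a constant equilibrium with $r=e$ and $T=N$. Its inference price is
$$p^\circ=\begin{cases}e&\text{if }\Delta\le0\text{ or }B\le(\alpha-1)e\mathcal D(e),\\ \sigma e&\text{if }\Delta>0\text{ and }B\ge(\alpha-\sigma)e\mathcal D(\sigma e),\\ \text{the root of }(\alpha e-p)\mathcal D(p)=B\text{ in }(\sigma e,e)&\text{otherwise.}\end{cases}$$
Its social cost is $B-g(p^\circ)\le B$, and its attack cost is $B/2$ for every $n$.

## 3 Optimal Schedules with Deadlines

For $x\in[\sigma u,u]$, define
$$f(x):=\int_x^u\mathcal D,\qquad b(x):=(\alpha u-x)\mathcal D(x).$$
When capacity is already paid for, $b(x)$ is the reward rate at which duplex sustains the price $x$, and $f(x)$ is the resulting gain to consumers over the price $u$. Note that $0\le f\le b$.

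**Theorem 1 (Exact deadlines).** *For every $B>0$, we have $\mathrm{OPT}_\infty(B)=B-G(B)$, where $G$ is given as follows.*

1. *If $B\le k\mathcal D(u)$, then $G(B)=g(p^*)$, where $p^*$ is the unique root of $(e-p)\mathcal D(p)=B$ in $[u,e)$.*
2. *If $B>k\mathcal D(u)$, and either $\Delta\le0$ or $B\le\alpha k\mathcal D(u)$, then $G(B)=g(u)$.*
3. *If $\Delta>0$ and $B>\alpha k\mathcal D(u)$, then $G(B)=g(u)+F(B)$. Here $F(B)>0$ is the maximum of $\delta_1f(p_1)+\delta_2f(p_2)$ subject to*
$$\sigma u\le p_1\le p_2\le u,\qquad \delta_1,\delta_2\ge0,\qquad\delta_1+\delta_2\le1,$$
$$\alpha k\mathcal D(p_1)+\delta_1b(p_1)+\delta_2b(p_2)\le B.$$

*Moreover, for fixed $B$ and fixed primitives, $0\le\mathrm{OPT}_n(B)-\mathrm{OPT}_\infty(B)=O(1/n)$.*

The maximum in case 3 exists by compactness. It is positive because one may take $p_1$ slightly below $u$, $\delta_1$ small and $\delta_2=0$.

**Proof overview.** In case 1, a fleet smaller than $\mathcal D(p^*)$ cannot bring the price down to $p^*$, while a larger fleet costs too much. In the other cases, any further gain requires a price below $u$ at some times. At those times *all* inference is done by duplex, so a fleet of at least $\alpha\mathcal D(u)$ must be held for the *whole* period. A schedule could try to finance that fleet through high inference prices at other times. We show that consumers then lose at least as much as the revenue can give back to them. The matching constructions pay for capacity in one burst.

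### 3.1 The Lower Bound

Let $\Pi$ have $\mathrm{Cost}_n(\Pi)\ge B/2$ for some $n\le\infty$. By Lemma 1(c), $B':=\int\beta\ge B$. We show that $SC(\Pi)\ge B-G(B)$.

**Case 1.** Suppose that $T<\mathcal D(p^*)$. Then $\mathcal D(p)\le T$ forces $p>p^*$ at all times, and Lemma 1(a) gives $SC\ge B-g(p^*)$.

Suppose instead that $T\ge\mathcal D(p^*)$. Apply (1) with $y=p^*$ in (2). Since $Q\le N\le T$ and $p^*\ge u$,
$$SC\ \ge\ kT-(p^*-u)\int Q-g(p^*)\ \ge\ (e-p^*)T-g(p^*)\ \ge\ B-g(p^*).$$

**Cases 2 and 3.** Let
$$Y:=B-SC-g(u)=\int\bigl(g(p)-g(u)\bigr)-(B'-B).$$
It suffices to show that if $Y>0$, then we are in case 3 and $Y\le F(B)$.

Assume that $Y>0$. Then $E:=\{t:p(t)<u\}$ has positive measure. Let $\underline p:=\operatorname{ess\,inf}p$. By Lemma 1(b), $\sigma u\le\underline p<u$, so $\Delta>0$. The same lemma and the continuity of $\mathcal D$ give $T\ge\alpha\mathcal D(\underline p)$. Define
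$$\Phi:=\int_Ef(p),\qquad\Psi:=\int_Eb(p),\qquad X:=B'-B+\int_{E^c}(p-u)\mathcal D(p)\ \ge0.$$

*Consumer gain.* Outside $E$ we have $g(p)-g(u)\le-(p-u)\mathcal D(p)$. Therefore
$$Y\le\Phi-X. \tag{3}$$

*Budget.* By Lemma 1(a), $B'=kT+\int(uN-pQ)$. The integrand is at least $b(p)$ on $E$, and at least $-(p-u)\mathcal D(p)$ elsewhere. Therefore
$$\Psi-X\le B-\alpha k\mathcal D(\underline p). \tag{4}$$

By (3), $X<\Phi\le\Psi$. Then (4) gives $B>\alpha k\mathcal D(\underline p)\ge\alpha k\mathcal D(u)$, so we are in case 3.

*Removing the cross-subsidy.* Put $\lambda:=1-X/\Psi\in(0,1]$. By (4), and by (3) together with $\Phi\le\Psi$,
$$\lambda\Psi\le B-\alpha k\mathcal D(\underline p),\qquad\lambda\Phi\ge\Phi-X\ge Y.$$

*Two prices suffice.* The point $(\lambda\Psi,\lambda\Phi)$ is the mean of a probability measure on the compact set
$$\mathcal K:=\{(0,0)\}\cup\{(b(x),f(x)):\underline p\le x\le u\}.$$
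It therefore lies in the convex hull of $\mathcal K$. Move it vertically upward to the boundary of the hull. By Carathéodory's theorem, applied within a supporting line, the new point is a convex combination of two points of $\mathcal K$.

We obtain prices $\underline p\le p_1\le p_2\le u$ and weights $\delta_1,\delta_2\ge0$ with sum at most one, such that
$$\sum_i\delta_ib(p_i)=\lambda\Psi,\qquad\sum_i\delta_if(p_i)\ge Y.$$
Since $\mathcal D(p_1)\le\mathcal D(\underline p)$, they satisfy the constraints of case 3. Hence $Y\le F(B)$. ∎

**Remark 1.** The argument for case 1 uses only $Q=\mathcal D(p)\le N\le T$ and the zero-profit identity. It therefore covers any technology in which an operation yields at most one unit of inference, and any rule for paying at least $B$ to an industry that breaks even.

### 3.2 The Matching Construction

Given a fleet $T$, we put each tick in one of three states.

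- **Quiet at price $x\ge u$.** Set $r=p=x$, $h=0$, $L=\mathcal D(x)$ and $M=D=0$. This requires $T\ge\mathcal D(x)$, with equality if $x>u$. The reward rate is $0$.
- **Duplex at price $x\in[\sigma u,u]$**, used only if $\Delta>0$. Set $r=u$, $p=x$, $h=\gamma(u-x/\alpha)$, $D=\alpha\mathcal D(x)$ and $M=L=0$. Here $h\le u$ because $x\ge\sigma u$. This requires $T\ge\alpha\mathcal D(x)$. The reward rate is $b(x)$.
- **Burst at rental $\rho\ge u$.** Set $r=h=\rho$ and $p=\sigma\rho$. Demand is served by duplex if $\Delta>0$ and by solo inference otherwise. All remaining GPUs mine. It suffices that $T\ge\alpha\mathcal D(\sigma\rho)$. In both cases $S=T-\sigma\mathcal D(\sigma\rho)$, so the reward rate is $\rho T-\sigma\rho\,\mathcal D(\sigma\rho)$.

Each state satisfies the pointwise conditions of Definition 1. Any assignment of states with $\int r=e$ is therefore an equilibrium of the schedule $\beta:=hS$. By Corollary 1, every equilibrium of that schedule has the same social cost and has $\mathrm{Cost}_n=\frac12\int\beta$.

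**Case 1.** Take $T=\mathcal D(p^*)$. Let the first tick be a burst at rental $\rho=p^*+n(e-p^*)$, and let the others be quiet at price $p^*$. Then $\int r=e$.

Choose $x_0$ such that $\alpha\mathcal D(x)\le\mathcal D(e)$ and $x\mathcal D(x)\le u\mathcal D(e)$ for all $x\ge x_0$. Suppose that
$$nB\ge x_0\mathcal D(u)/\sigma. \tag{5}$$
Since $e-p^*\ge B/\mathcal D(u)$, we get $\sigma\rho\ge x_0$, so the burst is feasible. Moreover,
$$\int\beta=B+\frac{p^*T-\sigma\rho\,\mathcal D(\sigma\rho)}{n}\in\Bigl[B,\ B+\frac{p^*T}{n}\Bigr].$$
Also $\int g(p)\ge g(p^*)-CS(p^*)/n$. By Lemma 1(a),
$$\mathrm{OPT}_n(B)\le B-g(p^*)+\frac{p^*\mathcal D(p^*)+CS(p^*)}{n}. \tag{6}$$

**Cases 2 and 3.** Let the first tick be a burst at rental $\rho=u+nk$.

- In case 2, use no duplex ticks, and set $T_0=\mathcal D(u)$.
- In case 3, take an optimal solution of the program. For $i=1,2$, put $\lfloor\delta_i(n-1)\rfloor$ ticks in the duplex state at price $p_i$. Set $T_0=\alpha\mathcal D(p_1)$.

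All other ticks are quiet at price $u$, so $\int r=e$. Every fleet of size at least
$$T_1:=\max\{T_0,\ \alpha\mathcal D(\sigma\rho)\}\le\alpha\mathcal D(\sigma u)$$
is feasible. For large $n$ we have $kT_1=kT_0$, because either $k=0$ or $\rho\to\infty$.

With $T=T_1$, the burst pays at most $\rho T_1/n=kT_0+uT_1/n$, and the duplex ticks pay at most $B-kT_0$. Thus $\int\beta\le B+O(1/n)$. If $\int\beta<B$, enlarge $T$ until $\int\beta=B$. This adds solo miners to the burst and changes no price.

Finally, $g$ is bounded on $[\sigma u,\infty)$, so $\int g(p)\ge G(B)-O(1/n)$. Hence $\mathrm{OPT}_n(B)\le B-G(B)+O(1/n)$.

Since $B-G(B)\le\mathrm{OPT}_\infty(B)\le\mathrm{OPT}_n(B)$ in all three cases, Theorem 1 follows. ∎

### 3.3 When Usefulness Matters

**Corollary 2.** *With exact deadlines:*

*(a) The technology $(\alpha,\gamma)$ has a strictly smaller optimum than useless work if and only if $\Delta>0$ and $B>\alpha k\mathcal D(u)$.*

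*(b) $\mathrm{OPT}_\infty(B)=B$ if and only if $k=0$ and $\Delta\le0$. In particular, every Fortessia equilibrium with a positive reward is strictly suboptimal.*

*Proof.* In cases 1 and 2, $G$ equals its value for useless work. In case 3 it exceeds that value by $F(B)>0$. This proves (a). For (b), note that $g(x)>0$ whenever $x<e$, and that $g(e)=0$. ∎

**Remark 2 (The token–inference ratio).** In case 1, inference spending in our construction tends to $p^*\mathcal D(p^*)$. In the limit, $p^*=e/(1+\theta)$, which is Pass's pure Duplexia price at $\alpha=1$, and the case corresponds to $\theta\le k/u$. In case 2, spending tends to $u\mathcal D(u)$, so the threshold in Corollary 2(a) is at $\theta=\alpha k/u$.

## 4 Security without Exact Deadlines

### 4.1 The Constant Schedule Is Optimal without Deadlines

The burst of case 1 has $\int S\le T/n$, and $m\le e$ in its quiet ticks. Its attack cost without deadlines is therefore only $O(1/n)$. We now show that no other schedule can improve on the constant one either.

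**Theorem 2 (No deadlines).** *For every $B>0$, we have $\mathrm{OPT}_1(B)=B-g(p^\circ)$.*

*Proof.* The constant equilibrium attains this value. Mark its variables with $\circ$, so that $h^\circ S^\circ=B$.

Let $\Pi$ be any equilibrium with $\underline m\int S\ge B$, where $\underline m:=\operatorname{ess\,inf}m$. Lemma 2, at the prices $(h^\circ,p^\circ,e)$, gives
$$SC(\Pi)\ge h^\circ\int S-g(p^\circ).$$
It is therefore enough to prove that $\int S\ge S^\circ$. This is immediate if $\underline m\le h^\circ$.

Suppose that $\underline m>h^\circ$. Since $m\le r$ and $\int r=e$, we get $h^\circ<e$. Hence $M^\circ=0$ and $D^\circ>0$. It follows that
$$h^\circ=\gamma(e-p^\circ/\alpha),\qquad S^\circ\le\alpha\mathcal D(p^\circ)/\gamma.$$
The first relation, with $h^\circ<e$ and $p^\circ\le e$, implies $\Delta>0$. We show that $S\ge\alpha\mathcal D(p^\circ)/\gamma$ at all times.

*Times with $r\le e$.* From $\gamma(r-p/\alpha)\ge m>h^\circ$ we obtain
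$$p<p^\circ-\alpha(e-r)\le\min\{p^\circ,r\}.$$
So $L=0$ and $D=\alpha\mathcal D(p)\ge\alpha\mathcal D(p^\circ)$, which gives the claim at these times. They have positive measure, so we also learn that $T\ge\alpha\mathcal D(p^\circ)$.

*Times with $r>e$.* Here $r>u$, so $N=T$. Suppose that $L>0$. Then $p=r$, and since $\Delta>0$,
$$0<m\le\gamma(1-1/\alpha)\,r<r.$$
Thus $\alpha>1$. Also $h\le m<r$, so $M=0$. But then
$$N=L+D<\alpha L+D=\alpha\mathcal D(r)\le\alpha\mathcal D(p^\circ)\le T,$$
a contradiction. Hence $L=0$, and $S\ge T/\gamma\ge\alpha\mathcal D(p^\circ)/\gamma$. ∎

### 4.2 Clocks of Finite Resolution

**Theorem 3 (Finite resolution).** *Let $k>0$ and $\alpha>1$. For all integers $n\ge1$ and all $0<B\le k\mathcal D(u)$,*
$$\mathrm{OPT}_n(B)=\Theta\bigl(\mathrm{OPT}_\infty(B)+\min\{B,1/n\}\bigr),$$
*with constants depending only on $(\alpha,\gamma,k,u,\mathcal D)$. If $\mathcal D'$ is continuous and negative on $[u,e]$, then $\mathrm{OPT}_\infty(B)=\Theta(B^2)$ in this range.*

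*Proof. Upper bound.* Let $a:=\max\{1,\ x_0\mathcal D(u)/\sigma\}$. If $nB\ge a$, then (5) holds and $\min\{B,1/n\}=1/n$. Apply (6), whose last numerator is at most $e\mathcal D(u)+CS(u)$. If $nB<a$, the constant schedule has social cost at most $B\le a\min\{B,1/n\}$.

*Lower bound.* We know that $\mathrm{OPT}_n\ge\mathrm{OPT}_\infty$, so it remains to obtain the second term. Let $\mathrm{Cost}_n(\Pi)\ge B/2$, and put $\kappa:=\min\{1,\gamma(1-1/\alpha)\}>0$. The constant prices $(\kappa e,e,e)$ are admissible, so Lemma 2 gives $SC\ge\kappa e\int S$.

Fix $\bar x>e$ with $\mathcal D(\bar x)\le\mathcal D(e)/2$. If $\operatorname{ess\,inf}m\le\bar x$ on every tick, then $\int S\ge B/\bar x$.

Otherwise $r\ge m>\bar x$ throughout some tick. In that tick $N=T\ge\mathcal D(e)$. Also $L\le\mathcal D(\bar x)$ there, since $L>0$ forces $p=r$. So $S\ge(N-L)/\gamma\ge\mathcal D(e)/(2\gamma)$ in that tick.

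In either case,
$$SC\ge\kappa e\,\min\Bigl\{\frac{B}{\bar x},\ \frac{\mathcal D(e)}{2\gamma n}\Bigr\}.$$

*Smooth demand.* We have
$$\mathrm{OPT}_\infty(B)=\int_{p^*}^e\bigl(\mathcal D(p^*)-\mathcal D(x)\bigr)\,dx=\Theta\bigl((e-p^*)^2\bigr),$$
and $e-p^*=B/\mathcal D(p^*)=\Theta(B)$. ∎

## 5 A Numerical Illustration

Take $e=1$, $\mathcal D(p)=p^{-2}$, $\alpha=\gamma=1.3$ and $B=0.2$. Up to scale, these are illustrative parameters from [12], and they place the constant schedule in Fortessia.

For this demand curve, the substitution $y=x/u$ gives $f(x)/b(x)=y(1-y)/(\alpha-y)$. For $\alpha>1$,
$$\max_{0<y<1}\frac{y(1-y)}{\alpha-y}=\bigl(\sqrt\alpha-\sqrt{\alpha-1}\bigr)^2,\qquad\text{attained at }y=\alpha-\sqrt{\alpha(\alpha-1)}. \tag{7}$$

If $k=0$, case 3 applies. One duplex window at price $0.676$, lasting $14.6\%$ of the period, attains the ratio (7) and recovers $35\%$ of the reward. If $k\ge0.15$, case 1 applies, with $p^*\approx0.854$.

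| Design, with attack cost at least $0.1$ | Clock | Social cost |
|---|---|---|
| Constant rewards, useless work | any | $0.200$ |
| Constant rewards, $\alpha=1.3$ | any | $0.200$ |
| Best schedule, $\alpha=1.3$, $k=0$ | exact | $0.130$ |
| One burst of useless work, $k\ge0.15$ | $n=300$ | at most $0.037$ |
| Best schedule, any technology, $k\ge0.15$ | exact | $0.029$ |
| Constant rewards, $\alpha=1$ | any | $0.029$ |

The fourth row is the bound (6) for a two-second burst in a ten-minute period.

## 6 Fluctuating Demand

Now let demand at time $t$ be $\mathcal D_t(x)=K(t)x^{-\varepsilon}$, where $\varepsilon>1$. The *load curve* $K$ is measurable, bounded and bounded away from zero. Assume that $k>0$ and $\alpha>1$. Definitions 1 and 2 carry over with $Q(t)=\mathcal D_t(p(t))$.

For a fleet $T$ used only for solo inference, the price, the operating margin per GPU and the consumer surplus are
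$$x_T(t):=\max\{u,(K(t)/T)^{1/\varepsilon}\},\qquad\mu(T):=\int(x_T-u),\qquad Z(T):=\int CS_t(x_T).$$
The margin $\mu$ is continuous, falls from $\infty$ to $0$, and is strictly decreasing while positive. Without a blockchain, the fleet $T_{\rm base}$ solves $\mu(T_{\rm base})=k$. We measure social cost against that economy. The proof of Lemma 1(a) then gives
$$SC=\int\beta-\int CS_t(p)+Z(T_{\rm base}).$$

Let $J(T):=(k-\mu(T))T$ be the subsidy needed to sustain a fleet $T$. It increases strictly from $0$ to $\infty$ on $[T_{\rm base},\infty)$. Define $T_B$ by $J(T_B)=B$, and let $\varphi:=B/(kT_B)$ be the share of that fleet's capacity cost covered by the reward. Finally, put
$$\omega:=\sup_{0<y<1}\frac{\int_y^1x^{-\varepsilon}\,dx}{(\alpha-y)\,y^{-\varepsilon}}\ \le\ \sup_{0<y<1}\frac{1-y}{\alpha-y}\ =\ \frac1\alpha\ <\ 1.$$

**Theorem 4 (Fluctuating demand).** *In this setting, if*
$$\varphi\le\frac{1-\omega}{1-\omega+\varepsilon\omega},$$
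*then $\mathrm{OPT}_\infty(B)=B-Z(T_B)+Z(T_{\rm base})$. A single burst of useless work approaches this same value.*

For $\varepsilon=2$, equation (7) turns the condition into $\varphi\le\sqrt{1-1/\alpha}$.

*Proof.* Consider an equilibrium with fleet $T$ and total reward $B'\ge B$.

**Step 1: A pointwise bound.** Fix $t$ and write $x=x_T(t)$. We claim that for every $\lambda\in[\omega,1]$,
$$CS_t(p)-CS_t(x)\le\lambda\bigl[uN-pQ+(x-u)T\bigr].$$

If $p\ge x$, the left side is at most $-(p-x)Q\le0$, and the bracket is at least $-(p-x)Q$. The claim follows because $0\le\lambda\le1$.

If $p<x$, then $Q\le T$ forces $x=u$, and so $L=0$. The bracket is then at least $(\alpha u-p)\mathcal D_t(p)>0$, and the left side is at most $\omega$ times this quantity. The claim follows because $\lambda\ge\omega$.

Integrating, and using the zero-profit identity, gives $\int CS_t(p)-Z(T)\le\lambda\,(B'-J(T))$. Hence
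$$SC-Z(T_{\rm base})\ge(1-\lambda)B+\lambda J(T)-Z(T). \tag{8}$$
At $T=T_B$, the right side equals $B-Z(T_B)$ for every $\lambda$.

**Step 2: No other fleet size does better.** The functions $\mu$ and $Z$ are locally Lipschitz. For almost every $T$, differentiation under the integral gives
$$Z'(T)=-T\mu'(T)=\frac1\varepsilon\int_{x_T>u}x_T\ \ge\ \frac{\mu(T)}{\varepsilon}.$$
Consequently,
$$(\lambda J-Z)'=\lambda(k-\mu)-(1-\lambda)Z'.$$

If $T\ge T_B$, choose $\lambda=1$. The derivative is then nonnegative on $[T_B,T]$.

If $T<T_B$, choose $\lambda=\omega$. On $[T,T_B]$ we have $\mu\ge(1-\varphi)k$, so the derivative is at most
$$k\bigl(\omega\varphi-(1-\omega)(1-\varphi)/\varepsilon\bigr),$$
which is nonpositive by hypothesis.

In both cases the right side of (8) is at least $B-Z(T_B)$. This proves the lower bound.

**Step 3: The burst.** Take $T=T_B$. Outside the first of $n$ ticks, use the quiet state at price $x_T(t)$. In the first tick, use a burst at the rental $\rho$ given by
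$$\rho/n=\varphi k+\int_0^{1/n}x_T.$$
Then $\int r=e$. Also $\rho\to\infty$, so the burst is feasible for large $n$. The total reward is
$$B+\int_0^{1/n}\bigl(x_TT-\sigma\rho\,\mathcal D_t(\sigma\rho)\bigr)\,dt.$$
For large $n$ the integrand is positive and uniformly bounded, so the reward lies between $B$ and $B+O(1/n)$. Since $m=\rho$ throughout the burst, $\mathrm{Cost}_n\ge B/2$. Consumer surplus is at least $Z(T_B)-O(1/n)$.

The social cost therefore tends to $B-Z(T_B)+Z(T_{\rm base})$. The construction works for every technology, including useless work. ∎
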